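\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathsf E}
\newcommand{\Cost}{\mathsf C}

\title{\textbf{A Short Proof of the Scaling Laws for\\ Circuits of LLM Classifiers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Repeated calls to language models can make a classification more reliable, but every call has a price. How fast can the error fall as the budget grows? Khalaf et al.\ (2026) showed that, for the optimal adaptive circuit, the error exponent is the harmonic mean of the information rates of the prompts. Their proof estimates the optimal error and cost on each prompt, makes these estimates uniform, and then averages them. We give a short, self-contained proof that works with the averages directly. Its main step is one application of Jensen's inequality, with each prompt weighted by its truncated inverse information rate. The proof needs neither a uniform lower bound on the prior error nor uniformly bounded costs. It also recovers the fixed-prompt law, the three regimes under a polynomial tail, and the optimal allocation of queries.
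\end{abstract}

\section{Introduction}

A large language model (LLM) that labels the same text twice may give two different answers. One remedy is to keep asking, possibly with different models, until the answers are convincing. \citet{khalaf} call such a procedure a \emph{classification circuit} and study the circuit that minimizes error plus $\lambda$ times cost. Each prompt $z$ has an information rate $I(z)$, the most evidence about its label that a unit of cost can buy. Their main theorem states that the average error $\Err_\lambda$ and average cost $\Cost_\lambda$ of this circuit satisfy
\[
\frac{-\log\Err_\lambda}{\Cost_\lambda}\longrightarrow\frac{1}{\E[1/I(Z)]}\qquad\text{as }\lambda\downarrow0 .
\]
The statement involves only averages. The original proof, however, follows the optimal circuit on every individual prompt, and much of it is spent controlling how the estimates vary from one prompt to another. This suggests a question:
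\begin{quote}
\centering\itshape
Can we obtain the population law without analyzing the optimal circuit on any single prompt?
\end{quote}

For one prompt, the problem belongs to sequential testing and experimental design \citep{wald,chernoff,naghshvar}. For many tasks of unequal difficulty, a harmonic mean also appears in crowdsourcing, where it determines the exponent up to a constant factor \citep{khetan}. Appendix~\ref{app:related} describes what we take from these works.

We answer the question by changing the distribution of the prompts. After a prompt is given weight roughly $1/I(z)$, its evidence is measured in units of cost. Jensen's inequality then bounds the average error of \emph{every} circuit in terms of its average cost. A vote that stops once one answer leads by a preset margin matches this bound. Optimality is used only to compare the optimal circuit with that vote.

\textbf{Contributions.} The scaling laws are due to \citet{khalaf}. We add the following.
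\begin{itemize}[leftmargin=*]
\item \textbf{A direct proof.} A non-asymptotic inequality between average error and average cost (Proposition~\ref{prop:lower}) replaces the fixed-prompt asymptotics, their uniform versions, and the exchange of the limit $\lambda\downarrow0$ with the average over prompts.
\item \textbf{Weaker hypotheses.} The prior error need only be positive, and the cost of the best instrument need only be integrable.
\item \textbf{One argument for all regimes.} The same inequality gives the sharp lower bound whether the error decays exponentially, stretched-exponentially, or polynomially.
\end{itemize}

\section{Problem Formulation}\label{sec:formulation}

We use the asymptotic model of \citet[Section~4.2 and Appendix~B.1]{khalaf}. A prompt $Z\sim\mathcal P_Z$ has an unknown label $Y\in\{0,1\}$, drawn from a prior that may depend on the prompt. The prior Bayes error is $m(z)=\min_y\Pr(Y=y\mid Z=z)$. Logarithms are natural, and all functions of the prompt are measurable.

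\begin{definition}[Instruments and information rates]
Each instrument $i$ in a finite pool $\mathcal H$ may be called any number of times. On prompt $z$, a call costs $c_i(z)\in(0,\infty)$. Given the label and all earlier calls, it returns $Y$ with probability $a_i(z)\in[1/2,1)$, and $1-Y$ otherwise. Omitting the argument $z$, put
\[
\ell_i=\log\frac{a_i}{1-a_i},\qquad d_i=(2a_i-1)\ell_i,\qquad I_i=\frac{d_i}{c_i},\qquad I=\max_{i\in\mathcal H}I_i .
\]
Thus $d_i=D_{\mathrm{KL}}(\operatorname{Ber}(a_i)\,\|\,\operatorname{Ber}(1-a_i))$. The \emph{best instrument} for $z$ is a cheapest one with $I_i(z)=I(z)$, and $c_\star(z)$ is its cost.
\end{definition}

\begin{definition}[Circuit]
Given the prompt and the history of calls and answers, a circuit $\pi$ either calls another instrument or stops and predicts the label. Its error probability is $\Err(\pi)$ and its expected total cost is $\Cost(\pi)$. The same quantities conditional on $Z=z$ are $\Err_\pi(z)$ and $\Cost_\pi(z)$.
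\end{definition}

Parallel calls can be made one after another, so they are covered by this definition. For $\lambda>0$, let $\Err_\lambda$ and $\Cost_\lambda$ be the error and cost of any circuit that minimizes $\Err(\pi)+\lambda\Cost(\pi)$. A circuit that is optimal on every prompt is such a minimizer. Since guessing is free, we consider only circuits of finite expected cost.

\begin{assumption}[Nondegeneracy]\label{ass:main}
Almost surely $m(Z)>0$ and $I(Z)>0$. Moreover, $\bar c=\E[c_\star(Z)]<\infty$.
\end{assumption}

The population theorem of \citet{khalaf} assumes $I(Z)>0$, $m(Z)\ge m_0$ for a constant $m_0>0$, and uniformly bounded costs. These conditions imply Assumption~\ref{ass:main}.

\section{Analysis of the Error--Cost Tradeoff}

We first state a lower bound for all circuits and an upper bound for a particular one. The scaling laws follow by choosing the free parameter in each bound. Appendix~\ref{app:proofs} contains the complete proofs.

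\subsection{Limits of Circuits at a Finite Budget}

For real $n>0$, define
\[
M=\E\left[\frac1{I(Z)}\right],\qquad
M_n=\E\left[\min\left\{\frac1{I(Z)},\,n\,m(Z)\right\}\right].
\]
Under Assumption~\ref{ass:main}, $0<M_n<\infty$. By monotone convergence, $M_n\uparrow M\in(0,\infty]$ as $n\to\infty$.

\begin{proposition}[Lower bound for every circuit]\label{prop:lower}
Under Assumption~\ref{ass:main}, every circuit $\pi$ and every $n>0$ satisfy
\[
\Err(\pi)\ \ge\ \frac{M_n}{e\,n}\,\exp\left(-\frac{\Cost(\pi)}{M_n}\right).
\]
\end{proposition}

\begin{tcolorbox}[colback=blue!8,colframe=blue!8,boxrule=0pt,arc=0pt,left=2pt,right=2pt,top=2pt,bottom=2pt]
\textbf{Where does the harmonic mean come from?}
On prompt $z$, the error is at least of order $m(z)e^{-I(z)\Cost_\pi(z)}$. Averaging the exponents with weights $1/I(z)$ cancels the rates and leaves $\Cost(\pi)/M$. Capping the weights at $n\,m(z)$ ensures that the weighted bound is at most $n$ times the true error.
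\end{tcolorbox}

In the other direction, we may assign any budget $u(z)$ to each prompt and spend it on a sequential vote with the best instrument. This is the test of \citet{wald}, which \citet{khalaf} also use.

\begin{proposition}[Voting on a budget]\label{prop:upper}
Under Assumption~\ref{ass:main}, for every integrable function $u\ge0$ of the prompt there is a circuit $\pi$ with
\[
\Err(\pi)\le\E\bigl[e^{1-I(Z)u(Z)}\bigr],\qquad \Cost(\pi)\le\E[u(Z)]+\bar c .
\]
\end{proposition}

\subsection{Scaling Laws}

Theorems~\ref{thm:fixed} and~\ref{thm:population} and Corollary~\ref{cor:tail} are numbered as in \citet{khalaf}. For a single prompt $z$, write $\Err_\lambda(z)$ and $\Cost_\lambda(z)$ for the error and cost of a minimizer of $\Err_\pi(z)+\lambda\Cost_\pi(z)$. As in their Appendix~B.1, both labels must have positive prior probability; otherwise there is nothing to test.

\begin{theorem}[One prompt]\label{thm:fixed}
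If $m(z)>0$ and $I(z)>0$, then $-\log\Err_\lambda(z)/\Cost_\lambda(z)\to I(z)$ as $\lambda\downarrow0$.
\end{theorem}

In our argument this needs no separate proof. It is the case of the main theorem in which $\mathcal P_Z$ is a point mass.

\begin{theorem}[A population of prompts]\label{thm:population}
Under Assumption~\ref{ass:main}, with the convention $1/\infty=0$,
\[
\lim_{\lambda\downarrow0}\frac{-\log\Err_\lambda}{\Cost_\lambda}=\frac1{\E[1/I(Z)]}.
\]
\end{theorem}

Proposition~\ref{prop:lower} shows that the exponent is at most $1/M_n$ for every $n$. Proposition~\ref{prop:upper} attains $1/M$ with budgets proportional to $1/I(z)$. When $M=\infty$, letting $n$ grow with the cost identifies the slower rate of decay. Below, $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

\begin{corollary}[Polynomial tails]\label{cor:tail}
In addition to Assumption~\ref{ass:main}, let $m(Z)\ge m_0>0$ almost surely, and let $\Pr(I(Z)\le r)\asymp r^\alpha$ as $r\downarrow0$, where $\alpha>0$. The following hold as $\lambda\downarrow0$.
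\begin{enumerate}[label=(\roman*),itemsep=0.2em,topsep=0.2em]
\item For $\alpha>1$, $M$ is finite and $-\log\Err_\lambda\sim\Cost_\lambda/M$.
\item For $\alpha=1$, $-\log\Err_\lambda\asymp\sqrt{\Cost_\lambda}$.
\item For $\alpha<1$, $\Err_\lambda\asymp\Cost_\lambda^{-\alpha/(1-\alpha)}$.
\end{enumerate}
\end{corollary}

\begin{remark}[Nearly optimal circuits]
The proofs use optimality only through inequality~\eqref{eq:compare}. They therefore apply to any circuits whose objective is within $O(\lambda)$ of the infimum, since this only increases the constant $\bar c$ in that inequality. Such circuits exist whether or not the infimum is attained.
\end{remark}

\section{Conclusion}

The population scaling law follows from one convexity inequality and one comparison circuit. No information is needed about how the optimal circuit behaves on individual prompts, which is why the uniformity assumptions can be relaxed. Our argument keeps the model of \citet{khalaf}, in which accuracies are symmetric and known to the circuit. It would be useful to have an equally direct argument when they must be learned from the answers.

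\appendix

\section{Related Work}\label{app:related}

\paragraph{The original proof.}
The only earlier proof of Theorem~\ref{thm:population} that we know is that of \citet{khalaf}. It has four stages.
\begin{enumerate}[label=(\alph*),itemsep=0.2em,topsep=0.2em]
\item Their Lemmas~1 and~2 give a lower bound and a matching test for one prompt.
\item Their Lemma~3 combines these through an implicit inequality for $x-\log x$ to find the optimal error and cost on that prompt.
\item Their Lemma~4 makes the error estimates uniform, treating three ranges of $I(z)$ separately.
\item The final proof averages the costs by dominated convergence or Fatou's lemma, and separately bounds the average error from both sides.
\end{enumerate}
Our two propositions take the place of stage~(a), and their proofs are shorter than those of that stage. Because they already concern the population, stages~(b) and~(c) disappear and stage~(d) becomes two substitutions. For the corollary, we also avoid their Lemma~5, which recovers the cost by differentiating the optimal value. The longer route does give the exact orders of $\Err_\lambda$ and $\Cost_\lambda$ as functions of $\lambda$. These are not part of the scaling laws, and we do not rederive them. Proposition~\ref{prop:upper} is a variant of their Lemma~2, and we take from their Lemma~4 the observation that $\ell_i-d_i$ is bounded.

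\paragraph{Sequential testing.}
The likelihood-ratio test and the two expectation formulas for $W$ and $e^{-W}$ used below go back to \citet{wald}. \citet{chernoff} and \citet{naghshvar} treat the adaptive choice of experiments. Unequal costs are studied by \citet{nitinawarat} and \citet{vershinin}, and by \citet{twollms} for LLMs. \citet{balsubramani} gives a unified account of the classical lower bounds through divergence decomposition and data processing. These results concern one testing problem at a time, whereas Theorem~\ref{thm:population} shares a budget among problems whose rates may be arbitrarily small.

\paragraph{Lower bounds by convexity.}
Applying Jensen's inequality to a log-likelihood ratio to bound the overlap of two distributions is the idea behind the inequality of \citet{bh}; see also \citet[Lemma~2.6]{tsybakov}. Proposition~\ref{prop:lower} is a weighted form of that argument. What we add is to apply it to the prompt and the history together, with the weight $\min\{1/I,nm\}$.

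\paragraph{Budgets shared among tasks.}
\citet{karger} bound average error by average budget for adaptive crowdsourcing. \citet{khetan} allow tasks of unequal, unknown difficulty and show that a harmonic mean governs the tradeoff. Their bounds are precedents for the form of Proposition~\ref{prop:lower}, but they hold in a different model and match only up to a constant factor in the exponent. The budget in our proof of Corollary~\ref{cor:tail} is the familiar water-filling allocation, which \citet{lilong} use for LLM voting. It corresponds to the threshold $\log(I/\lambda)$ of \citet{khalaf}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of the Scaling Laws}

\paragraph{Preliminaries.}
Suppose a circuit calls instruments $A_1,\dots,A_\tau$ and then stops. Let $\xi_t=1$ if the $t$-th answer equals $Y$, and $\xi_t=-1$ otherwise. The evidence collected for the true label is
\[
W=\sum_{t=1}^{\tau}\xi_t\,\ell_{A_t}.
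\]
Fix a prompt with $\Cost_\pi(z)<\infty$, as almost every prompt has, and let $\E_z$ denote expectation given $Z=z$. Each call costs at least $\min_ic_i(z)>0$, so $\E_z[\tau]<\infty$. The terms of $W$ are bounded, and hence we may take expectations term by term. The event $\{\tau\ge t\}$ and the choice $A_t$ are determined before the $t$-th answer, and $\xi_t\ell_{A_t}$ has conditional mean $d_{A_t}$. Therefore
\begin{equation}\label{eq:wald}
\E_z[W]=\E_z\Bigl[\sum_{t=1}^{\tau}d_{A_t}\Bigr]\le I(z)\,\Cost_\pi(z),
\end{equation}
with equality if only the best instrument is called.

Let $P_y(h)$ be the probability of stopping with history $h$, given $Z=z$ and $Y=y$. Flipping the label exchanges right and wrong answers, so $e^{-W}=P_{1-y}(h)/P_y(h)$ when the label is $y$ and the history is $h$. Summing against $P_y(h)$ and then averaging over $y$ gives
\begin{equation}\label{eq:ratio}
\E_z\bigl[e^{-W}\bigr]\le1,\qquad
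\E_z\bigl[e^{-W^+}\bigr]=\sum_h\min\{P_0(h),P_1(h)\},
\end{equation}
where $W^+=\max\{W,0\}$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
The prediction made at $h$ is wrong for one of the two labels, so $h$ contributes at least $m(z)\min\{P_0(h),P_1(h)\}$ to the error. Also, $W^+\le W+e^{-W}$. By \eqref{eq:ratio}, these two facts give
\begin{equation}\label{eq:local}
\Err_\pi(z)\ge m(z)\,\E_z\bigl[e^{-W^+}\bigr],\qquad \E_z[W^+]\le\E_z[W]+1 .
\end{equation}
Let $w=\min\{1/I(Z),\,n\,m(Z)\}$, so that $w/M_n$ is a probability density. Since $w\le1/I(Z)$, \eqref{eq:wald} and \eqref{eq:local} give $\E[wW^+]\le\Cost(\pi)+M_n$. Using first $w\le n\,m(Z)$ and then Jensen's inequality for this density,
\[
n\,\Err(\pi)\ \ge\ \E\bigl[w\,e^{-W^+}\bigr]\ \ge\ M_n\exp\left(-\frac{\E[wW^+]}{M_n}\right)\ \ge\ M_n\exp\left(-\frac{\Cost(\pi)}{M_n}-1\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
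Fix $z$ and put $b=Iu-1$. It suffices to achieve error at most $e^{-b}$ at cost at most $u+c_\star$. If $b\le0$, guess without making a call.

Otherwise, let $\ell$ and $d=Ic_\star$ be the parameters of the best instrument. Call it until one answer leads by $k=\lceil b/\ell\rceil$ votes, and predict that answer. Any $2k$ consecutive correct answers force a stop, so $\tau$ has a geometric tail and the cost is finite. At the end, $W=k\ell$ if the prediction is right and $W=-k\ell$ if it is wrong. By \eqref{eq:ratio}, the error is at most $e^{-k\ell}\le e^{-b}$. Since $\ell-d=2\ell/(1+e^\ell)\le1$, the equality case of \eqref{eq:wald} gives
\[
I\,\Cost_\pi(z)=\E_z[W]\le k\ell\le b+\ell\le b+1+d=I\,(u+c_\star).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:fixed} and~\ref{thm:population}]
By optimality and Proposition~\ref{prop:upper}, every integrable $u\ge0$ satisfies
\begin{equation}\label{eq:compare}
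\Err_\lambda+\lambda\Cost_\lambda\le\E\bigl[e^{1-I(Z)u(Z)}+\lambda u(Z)\bigr]+\lambda\bar c .
\end{equation}
Take $u$ constant, and let first $\lambda\downarrow0$ and then $u\to\infty$. Bounded convergence shows that $\Err_\lambda\to0$. By Proposition~\ref{prop:lower}, $\Err_\lambda>0$ and
\[
-\log\Err_\lambda\le\frac{\Cost_\lambda}{M_n}+\log\frac{e\,n}{M_n}\qquad\text{for every }n>0 .
\]
Hence $\Cost_\lambda\to\infty$ and $\limsup_{\lambda\downarrow0}(-\log\Err_\lambda)/\Cost_\lambda\le\inf_n1/M_n=1/M$. The ratio is nonnegative, so this settles the case $M=\infty$.

If $M<\infty$, let $\lambda<1$, $L=\log(1/\lambda)$ and $K=e+\bar c$. Taking $u=L/I$ in \eqref{eq:compare} gives
\begin{equation}\label{eq:value}
\Err_\lambda+\lambda\Cost_\lambda\le\lambda\,(ML+K).
\end{equation}
Each term on the left is at most the right-hand side. Thus, for small $\lambda$,
\[
\frac{-\log\Err_\lambda}{\Cost_\lambda}\ge\frac{L-\log(ML+K)}{ML+K}\longrightarrow\frac1M .
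\]
This proves Theorem~\ref{thm:population}. Taking $\mathcal P_Z$ to be the point mass at $z$ gives Theorem~\ref{thm:fixed}.
\end{proof}

\subsection{Proofs of the Further Consequences}

The main theorem is now proved. The same bounds give the two remaining asymptotic results of \citet{khalaf}.

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
We have $\E[\min\{1/I(Z),s\}]=\int_0^s\Pr(I(Z)\le1/t)\,dt$ for every $s>0$. For $\alpha>1$ this is bounded in $s$, so $M<\infty$ and (i) follows from Theorem~\ref{thm:population}. Since $m_0\le m(Z)\le1$, the same formula shows that, as $n\to\infty$,
\[
M_n\asymp\log n\quad(\alpha=1),\qquad M_n\asymp n^{1-\alpha}\quad(\alpha<1).
\]

\emph{Lower bounds on the error.} Recall that $\Cost_\lambda\to\infty$. For $\alpha=1$, Proposition~\ref{prop:lower} with $n=\exp\sqrt{\Cost_\lambda}$ gives $-\log\Err_\lambda=O(\sqrt{\Cost_\lambda})$. For $\alpha<1$, take $n=\Cost_\lambda^{1/(1-\alpha)}$. Then $M_n\asymp\Cost_\lambda$, and so $\Err_\lambda=\Omega(\Cost_\lambda/n)=\Omega(\Cost_\lambda^{-\alpha/(1-\alpha)})$.

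\emph{Upper bounds on the error.} Put $x=\min\{1,\lambda/I\}$ and use the bounded budget $u=\log(1/x)/I$ in \eqref{eq:compare}. Then
\[
e^{1-Iu}+\lambda u=ex+x\log\frac1x=\int_0^x\Bigl(e-1+\log\frac1t\Bigr)dt .
\]
For $0<t<1$, we have $\Pr(x\ge t)=\Pr(I(Z)\le\lambda/t)=O(\min\{1,(\lambda/t)^\alpha\})$. With $L=\log(1/\lambda)$, it follows that
\[
\Err_\lambda+\lambda\Cost_\lambda
=O\left(\lambda+\int_0^1\Bigl(1+\log\frac1t\Bigr)\min\{1,(\lambda/t)^\alpha\}\,dt\right)
=\begin{cases}O(\lambda L^2),&\alpha=1,\\ O(\lambda^\alpha),&\alpha<1.\end{cases}
\]
For $\alpha=1$, this gives $\Cost_\lambda=O(L^2)$ and $-\log\Err_\lambda\ge L-O(\log L)$. Hence $-\log\Err_\lambda=\Omega(\sqrt{\Cost_\lambda})$. For $\alpha<1$, it gives $\Err_\lambda=O(\lambda^\alpha)$ and $\Cost_\lambda=O(\lambda^{\alpha-1})$. Hence $\Err_\lambda\,\Cost_\lambda^{\alpha/(1-\alpha)}=O(1)$.
\end{proof}

\paragraph{Which instruments are used.}
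The last result is Proposition~5 of \citet{khalaf}.

\begin{proposition}[Spending on inferior instruments]
Fix a prompt with $m>0$ and $I>0$, and let $N_i^\lambda$ be the mean number of calls that an optimal circuit makes to instrument $i$. Then $\sum_{i:I_i<I}c_iN_i^\lambda$ stays bounded as $\lambda\downarrow0$. In particular, it is a vanishing fraction of $\Cost_\lambda$.
\end{proposition}

\begin{proof}
By \eqref{eq:wald}, $J=\E_z[W]$ equals $\sum_iI_ic_iN_i^\lambda$. Jensen's inequality and \eqref{eq:local} give $\Err_\lambda\ge me^{-J-1}$. Substituting this into \eqref{eq:value}, with $M=1/I$ and $\lambda=e^{-L}$, yields
\[
\sum_i\Bigl(1-\frac{I_i}{I}\Bigr)c_iN_i^\lambda=\Cost_\lambda-\frac JI\le K+\frac{L-J}{I}-me^{L-J-1}.
\]
The function $s\mapsto s/I-me^{s-1}$ is bounded above on $\mathbb R$, so the right-hand side is bounded above independently of $\lambda$. The coefficients $1-I_i/I$ are nonnegative constants, and they are positive when $I_i<I$. This proves the first claim. The second follows because $\Cost_\lambda\to\infty$.
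\end{proof}

\end{document}
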